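\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\B{\mathbb{B}}
\def\F{\mathcal{F}}
\def\rs{\widehat{\partial}}
\def\eps{\varepsilon}
\def\Sol{\mathrm{Sol}\,(\mathrm{P})}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\title{The Weakest Condition on Directional Subdifferentials at Infinity for Solvability and Weak Sharp Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

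\begin{abstract}
This paper determines which estimates of the directional subdifferentials at infinity force a lower semicontinuous minimization problem to have a solution. Kien, Tuyen and Nghi obtained existence, coercivity and weak sharp minima at infinity by assuming that the problem is bounded from below and that the Fermat rule at infinity fails in every direction. We replace both assumptions by a certificate made of finitely many affine functions on the unit sphere. This condition is the weakest possible: an estimate without a certificate is satisfied by a problem that is unbounded from below. We also find the best growth constant and the exact set of directions along which minimizing sequences can escape, and we answer affirmatively a question on minimizers in conic neighborhoods. Examples show that a certificate may exist although the Fermat rule holds on nearly the whole sphere, and that the size of certificates cannot be bounded.
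\end{abstract}

\noindent\textbf{Keywords} Directional subdifferentials at infinity $\cdot$ Asymptotic functions $\cdot$ Coercivity $\cdot$ Weak sharp minima $\cdot$ Perron's method

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020)} 90C30 $\cdot$ 90C46 $\cdot$ 49J52 $\cdot$ 49L25

\section{Introduction}\label{sec1}

Limiting normals and subgradients give first-order descriptions of optimization problems that are neither smooth nor convex (see \cite{Mor,RW}). When the feasible set is unbounded, one would like to use them also to decide whether a solution exists.

\medskip
Classical existence criteria rely on asymptotic cones and functions \cite{AT}, or on the Palais--Smale condition, which implies coercivity for functions bounded from below \cite{CLW}. Nguyen and Pham \cite{NP} defined Clarke subgradients at infinity. Kim, Nguyen and Pham \cite{KNP} developed the limiting theory and derived from it a criterion for coercivity and weak sharp minima at infinity. Error bounds at infinity were treated in \cite{Tuyen}, and a convex theory was given by Bao and Nam \cite{BN}. Lara, Tuyen and Nghi \cite{LTN} deduced weak sharp minima at infinity from the positivity of the asymptotic function, which is a hypothesis on values and not on subgradients. For semi-algebraic problems, boundedness from below and coercivity were characterized through tangency varieties in \cite{LLP,Pham}.

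The work closest to ours is that of Kien, Tuyen and Nghi \cite{KTN}. For a unit vector $u$, they introduced the normal cone $N_\Omega(\infty;u)$ and the subdifferentials $\partial f(\infty;u)$, $\partial^\infty f(\infty;u)$ at infinity in direction $u$. Suppose that $f$ is bounded from below on $\Omega$ and that a qualification condition holds. By \cite[Theorem 4.1]{KTN}, a minimizing sequence can escape in direction $u$ only if
\begin{equation}\label{fermat}
0\in\partial f(\infty;u)+N_\Omega(\infty;u).
\end{equation}
By \cite[Theorem 4.2]{KTN}, if \eqref{fermat} fails for all $u$, then the solution set is nonempty and compact, $f$ is coercive on $\Omega$, and the problem has a weak sharp minimum at infinity. This criterion requires boundedness from below to be known in advance. Moreover, it examines each direction separately, so that for $\Omega=\R^n$ it coincides with the nondirectional criterion of \cite{KNP}.

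Here we make use of the way in which the subdifferentials at infinity vary with the direction. Given outer estimates $D(u)$ and $C(u)$ of the limiting and the singular ones, we ask what they imply about the problem. The results fall into two groups.

\medskip
$\bullet$\, In variational analysis, we introduce two kinds of finite families of affine functions on the sphere, called chains and barriers. Chains compute the least asymptotic function that is compatible with $D$ and with a given lower bound (Proposition \ref{p-chain}). A barrier exists if and only if no function compatible with $(D,C)$ decreases faster than linearly (Propositions \ref{p-barrier} and \ref{p-nobarrier}).

\medskip
$\bullet$\, In nonsmooth optimization, our main result is Theorem \ref{main}. A barrier together with a positive chain yields all conclusions of \cite[Theorem 4.2]{KTN}, with the best constant. Boundedness from below is not assumed, and \eqref{fermat} may hold in many directions. Conversely, such a certificate exists as soon as every problem with the estimate $(D,C)$ is solvable. Theorem \ref{escape} is the corresponding optimal form of \cite[Theorem 4.1]{KTN}. It implies that question (Q) of \cite{KTN}, for which a negative answer was stated there, has an affirmative one.

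\medskip
The treatment of chains adapts two tools from viscosity solutions: the relaxed limits of Barles and Perthame \cite{BP} and Ishii's version of Perron's method \cite{Ishii}; see also \cite{CIL}. Barriers play a role similar to that of Lyapunov functions for cone fields \cite{BS}, although no convexity is available here.

Section \ref{sec2} collects the tools we need. Chains and barriers are studied in Section \ref{sec3} and applied to optimization problems in Section \ref{sec4}. Section \ref{sec5} lists some remaining questions.

\section{Preliminaries}\label{sec2}

Our terminology follows \cite{AT,KTN,RW}.

\subsection{Notation and Definitions}

We write $\Sp$ for the unit sphere of the Euclidean space $\R^n$, $\B_R$ for the closed ball of radius $R$ about the origin, $\overline\R:=\R\cup\{+\infty\}$ and $[t]_+:=\max\{t,0\}$. The indicator function of $\Omega$ is $\delta_\Omega$, and its asymptotic cone is $\Omega^\infty$. For $x\ne0$, $u\in\Sp$ and $p\in\R^n$, put
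\[
\hat x:=x/\|x\|,\qquad P_up:=p-\langle p,u\rangle u.
\]
The symbol $x_k\xrightarrow{u}\infty$ means that $\|x_k\|\to\infty$ and $\hat x_k\to u$, and $r_k\downarrow0$ means that $0<r_k\to0$. The {\em slope} of an affine function $\langle p,\cdot\rangle+t$ is $p$.

Let $F\colon\R^n\to\overline\R$ be proper and lower semicontinuous (l.s.c.). Its {\em asymptotic function}
\[
F^\infty(x):=\liminf_{t\to+\infty,\ y\to x}\frac{F(ty)}{t}\in[-\infty,+\infty]
\]
is l.s.c., and the compactness of $\Sp$ gives
\begin{equation}\label{minrate}
\min_{\Sp}F^\infty=\liminf_{\|x\|\to\infty}\frac{F(x)}{\|x\|}.
\end{equation}
We call $h\colon\R^n\to\overline\R$ {\em homogeneous} if it is l.s.c., $h(0)=0$, and $h(tx)=th(x)$ for all $t>0$ and $x\in\R^n$. In this case $h^\infty=h$. An l.s.c. function $\Sp\to\overline\R$ has a unique homogeneous extension, which we denote by the same letter. If the quantity \eqref{minrate} is not $-\infty$, then $F\ge-\kappa(1+\|\cdot\|)$ for some $\kappa>0$, and so $F^\infty$ is homogeneous.

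\subsection{Regular Subgradients}

For $x\in\dom F$, the {\em regular subdifferential} $\rs F(x)$ consists of all $\xi$ such that
\[
F(y)\ge F(x)+\langle\xi,y-x\rangle+o(\|y-x\|).
\]
It is empty for $x\notin\dom F$. If $\psi$ is $C^1$ near $x$ and $F-\psi$ has a finite local minimum at $x$, then $\nabla\psi(x)\in\rs F(x)$. Every regular subgradient arises in this way from a strict local minimum \cite[Proposition 8.5]{RW}. For a homogeneous function $h$ and $x\neq0$, the definition gives
\begin{equation}\label{euler}
\rs h(x)=\rs h(\hat x),\qquad \langle\xi,\hat x\rangle=h(\hat x)\quad\forall\xi\in\rs h(x).
\end{equation}

The first lemma is the standard stability property of relaxed limits \cite{BP,CIL}. We include its short proof.

\begin{lemma}\label{l-stab}
Let $G_t\colon\R^n\to\overline\R$, $t>0$, be l.s.c., and assume that $G(x):=\liminf_{t\to+\infty,\,y\to x}G_t(y)$ is nowhere $-\infty$. If $\xi\in\rs G(x)$, then there are $t_k\to+\infty$, $y_k\to x$ and $\xi_k\in\rs G_{t_k}(y_k)$ with $\xi_k\to\xi$.
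\end{lemma}

\begin{proof}
Take a $C^1$ function $\psi$ with $\nabla\psi(x)=\xi$ and a closed ball $B$ about $x$ on which $x$ is the only minimizer of $G-\psi$. Choose $t_k\to+\infty$ and $z_k\to x$ with $G_{t_k}(z_k)\to G(x)$, and let $y_k$ minimize $G_{t_k}-\psi$ over $B$. Comparison with $z_k$ shows that each cluster point $y$ of $(y_k)$ satisfies $(G-\psi)(y)\le(G-\psi)(x)$. Hence $y_k\to x$, and $\xi_k:=\nabla\psi(y_k)\in\rs G_{t_k}(y_k)$ for large $k$.
\end{proof}

We will also use the following change of variables.

\begin{lemma}\label{l-change}
Let $U\subset\R^n$ be open and $h\colon U\to\overline\R$ be l.s.c. Let $\Psi=\Psi(x,r)$ be a $C^1$ function on $U\times\R$ such that $\Psi_r>0$ and $\Psi(x,\cdot)$ maps $\R$ onto $\R$ for each $x$. Put $F(x):=\Psi(x,h(x))$, where $\Psi(x,+\infty):=+\infty$. Then $F$ is l.s.c. on $U$, and
\[
\rs F(x)=\nabla_x\Psi(x,h(x))+\Psi_r(x,h(x))\,\rs h(x)\quad\forall x\in\dom h.
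\]
\end{lemma}

\begin{proof}
The map $(x,r)\mapsto(x,\Psi(x,r))$ is a $C^1$ diffeomorphism of $U\times\R$ that carries $\epi h$ onto $\epi F$. Thus $\epi F$ is closed in $U\times\R$. Moreover, $(\xi,-1)$ is a regular normal to $\epi F$ at $(x,F(x))$ if and only if $(\xi-\nabla_x\Psi,-\Psi_r)$ is a regular normal to $\epi h$ at $(x,h(x))$. This is the asserted formula.
\end{proof}

\subsection{Directional Normal Cones and Subdifferentials at Infinity}

The sequential form of the constructions of \cite{KTN} is the most convenient one for us; see \cite[Proposition 3.6 and Remark 3.1]{KTN}.

\begin{definition}
Let $F$ be proper and l.s.c., let $\Omega$ be nonempty and closed, and let $u\in\Sp$. Put
\begin{align*}
\partial F(\infty;u)&:=\{\xi\mid\exists\,x_k\xrightarrow{u}\infty,\ \xi_k\in\rs F(x_k)\text{ with }\xi_k\to\xi\},\\
\partial^\infty F(\infty;u)&:=\{\xi\mid\exists\,x_k\xrightarrow{u}\infty,\ \xi_k\in\rs F(x_k),\ r_k\downarrow0\text{ with }r_k\xi_k\to\xi\},\\
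N_\Omega(\infty;u)&:=\partial\delta_\Omega(\infty;u)=\partial^\infty\delta_\Omega(\infty;u).
\end{align*}
\end{definition}

Using limiting subgradients in place of regular ones gives the same sets. The first two sets are empty when $u\notin(\dom F)^\infty$. They do not change if one adds to $F$ a $C^1$ function whose gradient tends to $0$ at infinity.

\begin{lemma}[{see \cite[Proposition 3.9]{KTN}}]\label{l-sum}
Let $f$ be l.s.c., $\Omega$ be closed, $\Omega\cap\dom f\ne\emptyset$ and $u\in\Sp$. If
\begin{equation}\label{cq}
\partial^\infty f(\infty;u)\cap\big(-N_\Omega(\infty;u)\big)\subset\{0\},
\end{equation}
then
\begin{align*}
\partial(f+\delta_\Omega)(\infty;u)&\subset\partial f(\infty;u)+N_\Omega(\infty;u),\\
\partial^\infty(f+\delta_\Omega)(\infty;u)&\subset\partial^\infty f(\infty;u)+N_\Omega(\infty;u).
\end{align*}
\end{lemma}

\section{Chains and Barriers at Infinity}\label{sec3}

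This section describes the growth that is imposed on a function by an estimate of its directional subdifferentials at infinity.

\subsection{Directional Estimates}

\begin{definition}
Two mappings $D,C\colon\Sp\rightrightarrows\R^n$ form a {\em closed pair} if their graphs are closed, each $C(u)$ is a cone containing $0$, and
\begin{equation}\label{horizon}
u_k\to u,\quad \xi_k\in D(u_k),\quad r_k\downarrow0,\quad r_k\xi_k\to\xi\quad\Longrightarrow\quad\xi\in C(u).
\end{equation}
We denote by $\F(D,C)$ the class of proper l.s.c. functions $F\colon\R^n\to\overline\R$ with
\[
\partial F(\infty;u)\subset D(u),\qquad\partial^\infty F(\infty;u)\subset C(u)\qquad\forall u\in\Sp.
\]
\end{definition}

The sets $D(u)$ may be empty, and no convexity is required. The sets used in \cite{KTN} fit into this framework.

\begin{proposition}\label{p-pair}
\begin{enumerate}[\rm(i)]
\item For every proper l.s.c. function $F$, the mappings $D_F(u):=\partial F(\infty;u)$ and $C_F(u):=\{0\}\cup\partial^\infty F(\infty;u)$ form a closed pair.
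\item If the assumptions of Lemma \ref{l-sum} hold for all $u\in\Sp$, then
\begin{equation}\label{sumpair}
D(u):=\partial f(\infty;u)+N_\Omega(\infty;u),\qquad C(u):=\{0\}\cup\big(\partial^\infty f(\infty;u)+N_\Omega(\infty;u)\big)
\end{equation}
form a closed pair, and $f+\delta_\Omega\in\F(D,C)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assertion (i) follows from the definitions by passing to diagonal sequences.

In (ii), the membership is Lemma \ref{l-sum}. Let $u_k\to u$ and $\eta_k+\zeta_k\to\xi$, where $\zeta_k\in N_\Omega(\infty;u_k)$. The closedness of the two graphs and \eqref{horizon} correspond to the three cases
\[
\eta_k\in\partial f(\infty;u_k),\qquad\eta_k\in\partial^\infty f(\infty;u_k),\qquad\eta_k\in r_k\,\partial f(\infty;u_k)\ \text{ with }r_k\downarrow0.
\]
Suppose that $(\zeta_k)$ is unbounded. Along a subsequence, $\|\zeta_k\|\to\infty$, $\zeta_k/\|\zeta_k\|\to\zeta$ and $\eta_k/\|\zeta_k\|\to-\zeta$. In each case (i) gives $\zeta\in N_\Omega(\infty;u)$ and $-\zeta\in\partial^\infty f(\infty;u)$, which violates \eqref{cq}. So $(\eta_k)$ and $(\zeta_k)$ converge along a subsequence. By (i), $\xi\in D(u)$ in the first case and $\xi\in C(u)$ in the other two.
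\end{proof}

\begin{definition}
Let $D\colon\Sp\rightrightarrows\R^n$ have a closed graph. A homogeneous function $h$ is {\em $D$-admissible} if $\rs h(u)\subset D(u)$ for all $u\in\Sp$.
\end{definition}

Admissible functions are exactly the asymptotic functions of those members of $\F(D,C)$ that decrease at most linearly.

\begin{proposition}\label{p-blow}
Let $(D,C)$ be a closed pair. Every $D$-admissible function belongs to $\F(D,C)$. If $F\in\F(D,C)$ and $\min_\Sp F^\infty>-\infty$, then $F^\infty$ is $D$-admissible.
\end{proposition}

\begin{proof}
The first assertion follows from \eqref{euler}, the closedness of the graph of $D$, and \eqref{horizon}. For the second, let $u\in\Sp$ and $\xi\in\rs F^\infty(u)$. Lemma \ref{l-stab} with $G_t(y):=F(ty)/t$ provides $t_k\to+\infty$, $y_k\to u$ and $\xi_k\in\rs G_{t_k}(y_k)=\rs F(t_ky_k)$ with $\xi_k\to\xi$. Hence $\xi\in\partial F(\infty;u)\subset D(u)$.
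\end{proof}

Admissibility can be tested with affine functions alone.

\begin{proposition}\label{p-test}
Let $D$ have a closed graph. A homogeneous function $h$ is $D$-admissible if and only if
\begin{equation}\label{test}
P_up+h(u)u\in D(u)
\end{equation}
whenever $p\in\R^n$ and $h-\langle p,\cdot\rangle$ attains a finite minimum over $\Sp$ at $u$.
\end{proposition}

\begin{proof}
If this minimum equals $m$, then $h\ge\langle p,\cdot\rangle+m\|\cdot\|$ on $\R^n$, with equality at $u$. Thus $p+mu=P_up+h(u)u$ lies in $\rs h(u)$. This proves the necessity.

For the sufficiency, let $u\in\Sp$ and $\xi\in\rs h(u)$. Let $u_k$ minimize $h-\langle\xi+ku,\cdot\rangle$ over $\Sp$. Comparing $u_k$ with $u$, and using $h(u)=\langle\xi,u\rangle$ and $1-\langle u,u_k\rangle=\frac12\|u_k-u\|^2$, we get
\[
\tfrac k2\|u_k-u\|^2\le\langle\xi,u_k\rangle-h(u_k)=:e_k.
\]
The numbers $e_k$ are bounded from above, so $u_k\to u$. Since $\xi\in\rs h(u)$, we have $e_k\le o(\|u_k-u\|)$. Consequently $e_k\to0$ and $k\|u_k-u\|\to0$. By \eqref{test}, the set $D(u_k)$ contains
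\[
P_{u_k}(\xi+ku)+h(u_k)u_k=\xi+kP_{u_k}(u-u_k)-e_ku_k.
\]
These vectors tend to $\xi$, and so $\xi\in D(u)$.
\end{proof}

\subsection{Chains and the Least Growth Rate}

In this subsection, $D\colon\Sp\rightrightarrows\R^n$ has a closed graph and $a\in\R$.

\begin{definition}
A {\em $D$-chain above $a$} is a finite, possibly empty, sequence of affine functions $\ell_1,\dots,\ell_m$, with slopes $p_1,\dots,p_m$, such that for all $i$, all $u\in\Sp$ and all $\lambda\in\R$,
\begin{equation}\label{chain}
\max\{a,\ell_1(u),\dots,\ell_{i-1}(u)\}\le\lambda\le\ell_i(u)\quad\Longrightarrow\quad P_up_i+\lambda u\notin D(u).
\end{equation}
Its {\em envelope} is $\max\{a,\ell_1,\dots,\ell_m\}$. The chain is {\em positive at $u$} if its envelope is positive at $u$, and {\em positive} if this holds for all $u\in\Sp$. We write $H_{D,a}(u)$ for the supremum at $u\in\Sp$ of the envelopes of all $D$-chains above $a$.
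\end{definition}

The function $H_{D,a}\colon\Sp\to[a,+\infty]$ is l.s.c., so it has a homogeneous extension. The conditions of \cite{KTN} correspond to special chains of length one.

\begin{example}\label{e-one}
(a) Suppose that $0\notin D(u)$ for all $u\in\Sp$. By compactness, there is $\eps>0$ such that no $D(u)$ meets $\B_\eps$. The constant $\ell_1\equiv\eps$ is then a positive $D$-chain above $0$.

(b) Suppose that $0\notin D(u)$ for one $u\in\Sp$. Choose $\delta\in(0,1)$ with $D(v)\cap\B_\delta=\emptyset$ for $\|v-u\|\le\delta$, and put $\ell_1(v):=\frac\delta2\big(\langle u,v\rangle-1+\frac{\delta^2}2\big)$. If $v\in\Sp$ and $0\le\lambda\le\ell_1(v)$, then $\|v-u\|\le\delta$ and $\|P_vp_1+\lambda v\|\le\frac\delta2+\frac{\delta^3}4\le\delta$. So $\ell_1$ is a $D$-chain above $0$ that is positive at $u$.
\end{example}

The next proposition shows that chains give valid lower bounds and that they give the best ones.

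\begin{proposition}\label{p-chain}
\begin{enumerate}[\rm(i)]
\item If $\psi\colon\Sp\to\R$ is continuous and $\psi<H_{D,a}$ on $\Sp$, then some $D$-chain above $a$ has envelope greater than $\psi$ on $\Sp$.
\item $H_{D,a}$ is the least $D$-admissible function $h$ satisfying $h\ge a$ on $\Sp$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The concatenation of two chains is a chain, because additional predecessors only strengthen the premise of \eqref{chain}. Each point of $\Sp$ has a neighborhood on which the envelope of some chain exceeds $\psi$. Take a finite subcover and concatenate the corresponding chains.

(ii) Let $h$ be $D$-admissible with $h\ge a$ on $\Sp$, and let $\ell_1,\dots,\ell_m$ be a chain. Suppose that $i$ is the first index for which $h>\ell_i$ fails somewhere on $\Sp$. Then $h-\ell_i$ attains a nonpositive minimum over $\Sp$ at some $u$, and $\lambda:=h(u)$ satisfies the premise of \eqref{chain}. This contradicts \eqref{test}. Therefore $h\ge H_{D,a}$.

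It remains to show that $H:=H_{D,a}$ is admissible. We use the bump argument of Perron's method. If $H$ is not admissible, Proposition \ref{p-test} gives $u\in\Sp$ and an affine function $\ell$ with slope $p$ such that
\[
\ell\le H\ \text{ on }\Sp,\qquad\ell(u)=H(u),\qquad P_up+\ell(u)u\notin D(u).
\]
Put $\ell'(v):=\ell(v)+\langle u,v\rangle-1$. On $\Sp$ this equals $\ell(v)-\frac12\|v-u\|^2$, and its slope $p':=p+u$ satisfies $P_up'=P_up$. Since the graph of $D$ is closed, there is $\delta>0$ such that
\begin{equation}\label{bump}
P_vp'+\lambda v\notin D(v)\quad\text{whenever } v\in\Sp,\ \|v-u\|\le\delta,\ |\lambda-\ell'(v)|\le\delta.
\end{equation}
Let $\eps:=\min\{\delta,\delta^2/4\}$. By (i), there is a chain with envelope $g>\ell-\eps$ on $\Sp$. If $g(v)\le\lambda\le\ell'(v)+\eps$, then
\[
\ell'(v)+\tfrac12\|v-u\|^2-\eps<\lambda\le\ell'(v)+\eps,
\]
so $\|v-u\|\le\delta$ and $|\lambda-\ell'(v)|\le\delta$. By \eqref{bump}, appending $\ell'+\eps$ to this chain produces another chain. Hence $H(u)\ge\ell'(u)+\eps=H(u)+\eps$, which is impossible because $H(u)$ is finite.
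\end{proof}

\subsection{Barriers and Superlinear Decrease}

A chain needs an initial lower bound $a$. For functions bounded from below one can take $a=0$. In general, the bound has to be extracted from the singular subdifferentials. Throughout this subsection, $(D,C)$ is a closed pair.

\begin{definition}
A {\em barrier} for $C$ is a nonempty finite family of affine functions $\varphi_j$, with slopes $q_j$ and maximum $\varphi:=\max_j\varphi_j$, such that
\begin{equation}\label{bar1}
P_uq_j-u\notin C(u)\quad\text{whenever }u\in\Sp,\ \varphi_j(u)=\varphi(u).
\end{equation}
A {\em floor} of the barrier is a number $a=-M\exp(\max_\Sp\varphi-\min_\Sp\varphi)$, where $M>0$ satisfies
\begin{equation}\label{bar2}
\lambda(P_uq_j-u)\notin D(u)\quad\text{whenever }\lambda\ge M,\ u\in\Sp,\ \varphi_j(u)=\varphi(u).
\end{equation}
\end{definition}

Every barrier has a floor. Indeed, the set of pairs $(u,j)$ with $\varphi_j(u)=\varphi(u)$ is compact, so if \eqref{bar2} failed for every $M$, then \eqref{horizon} would contradict \eqref{bar1}. A floor supplies the missing lower bound.

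\begin{proposition}\label{p-barrier}
If $a$ is a floor of a barrier for $C$, then $F^\infty\ge a$ on $\Sp$ for all $F\in\F(D,C)$.
\end{proposition}

\begin{proof}
Put $\rho_j(x):=\|x\|e^{-\varphi_j(\hat x)}$, $\rho_j(0):=0$ and $\rho:=\min_j\rho_j$. The function $\rho$ is continuous and coercive, and
\[
\nabla\rho_j(x)=-e^{-\varphi_j(\hat x)}(P_{\hat x}q_j-\hat x)\qquad\forall x\ne0.
\]
Let $\mu:=M\exp(\max_\Sp\varphi)$. Since $-\mu\rho\ge a\|\cdot\|$, it suffices to show that $G:=F+\mu\rho$ is bounded from below.

Suppose that it is not. For each $k\in\mathbb N$, choose $y_k$ with $G(y_k)<\inf_{\B_k}G$, and put $R_k:=\rho(y_k)$. Define
\[
\theta_k(t):=\frac{[t-R_k]_+^2}{R_k+1-t}\quad\text{for }t<R_k+1,\qquad\theta_k(t):=+\infty\quad\text{otherwise}.
\]
This function is l.s.c. and nondecreasing, and it is $C^1$ on its domain. The function $G+\theta_k\circ\rho$ is proper and l.s.c. with bounded domain, so it has a minimizer $x_k$. From $G(x_k)\le G(y_k)$ we get $\|x_k\|>k$.

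Write $u_k:=\hat x_k$. After passing to a subsequence, $u_k\to u$ and one index $j$ satisfies $\varphi_j(u_k)=\varphi(u_k)$ for all $k$. Then also $\varphi_j(u)=\varphi(u)$. We have $\rho_j\ge\rho$ with equality at $x_k$, so $x_k$ minimizes $F+\mu\rho_j+\theta_k\circ\rho_j$ as well. Therefore
\[
\lambda_k(P_{u_k}q_j-u_k)\in\rs F(x_k),\qquad\lambda_k:=\big(\mu+\theta_k'(\rho(x_k))\big)e^{-\varphi(u_k)}\ge M.
\]
We may assume that $\lambda_k\to\lambda\in[M,+\infty]$. If $\lambda$ is finite, then $\lambda(P_uq_j-u)\in\partial F(\infty;u)$, which violates \eqref{bar2}. Otherwise $P_uq_j-u\in\partial^\infty F(\infty;u)$, which violates \eqref{bar1}.
\end{proof}

When there is no barrier, no restriction on the limiting subdifferentials at infinity can prevent superlinear decrease.

\begin{proposition}\label{p-nobarrier}
If $C$ has no barrier, then there are a proper l.s.c. function $F$ and $u_0\in\Sp$ such that $F(tu_0)/t\to-\infty$ as $t\to+\infty$ and
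\[
\partial F(\infty;u)=\emptyset,\qquad\partial^\infty F(\infty;u)\subset C(u)\qquad\forall u\in\Sp.
\]
In particular, $F\in\F(D,C)$.
\end{proposition}

\begin{proof}
{\it Step 1: an auxiliary homogeneous function.} The mapping
\[
E(u):=\{\xi\in\R^n\mid P_u\xi-u\in C(u)\}
\]
has a closed graph. A positive $E$-chain above $0$ would be a barrier for $C$. Indeed, if $\ell_j(u)=\max_i\ell_i(u)>0$, then \eqref{chain} with $\lambda=\ell_j(u)$ gives $P_up_j-u\notin C(u)$. So there is no such chain. By Proposition \ref{p-chain}, the function $h:=H_{E,0}$ vanishes at some $u_0\in\Sp$, and
\begin{equation}\label{inC}
P_u\zeta-u\in C(u)\qquad\forall u\in\Sp,\ \zeta\in\rs h(u).
\end{equation}

{\it Step 2: a steep profile.} For $\tau\in\R$ and $s>0$, put
\[
\Theta(\tau,s):=\sinh(\tau^3)+e^{2s}\sinh(s\tau).
\]
Its partial derivatives satisfy
\[
\Theta_\tau=3\tau^2\cosh(\tau^3)+se^{2s}\cosh(s\tau),\qquad|\Theta_s|\le(2+|\tau|)e^{2s}\cosh(s\tau).
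\]
We claim that
\begin{equation}\label{steep}
\Theta_\tau\ge e^{2s},\qquad|\Theta_s|/\Theta_\tau\le4/\sqrt s\qquad\forall\tau\in\R,\ s\ge1.
\end{equation}
The first inequality is clear. If $|\tau|\le2\sqrt s$, the ratio is at most $(2+2\sqrt s)/s\le4/\sqrt s$. If $|\tau|\ge2\sqrt s$, then $|\tau|^3\ge4s|\tau|\ge2s+s|\tau|$, whence $e^{2s}\cosh(s\tau)\le e^{|\tau|^3}\le2\cosh(\tau^3)$. The ratio is then at most $2(2+|\tau|)/(3\tau^2)\le4/(3|\tau|)\le4/\sqrt s$.

{\it Step 3: the function $F$.} Define
\[
F(x):=\Theta\Big(\frac{h(x)}{\|x\|}-\ln\|x\|,\ \ln\|x\|\Big)\quad\text{if }\|x\|\ge e\text{ and }h(x)<+\infty,
\]
and $F(x):=+\infty$ otherwise. For $s\ge1$ we have $F(e^su_0)=\Theta(-s,s)\le-e^{2s}\sinh(s^2)$. Hence $F$ is proper and $F(tu_0)/t\to-\infty$.

Apply Lemma \ref{l-change} on $U=\{\|x\|>1\}$ with $\Psi(x,r):=\Theta(r/\|x\|-\ln\|x\|,\ln\|x\|)$. It shows that $F$ is l.s.c. Together with \eqref{euler}, it also shows that for $\|x\|>e$ each $\xi\in\rs F(x)$ has the form
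\[
\xi=\gamma\,(P_{\hat x}\zeta-\hat x+\eps\hat x),\qquad\zeta\in\rs h(\hat x),\quad\gamma=\frac{\Theta_\tau}{\|x\|},\quad\eps=\frac{\Theta_s}{\Theta_\tau}.
\]
By \eqref{steep}, $\gamma\ge\|x\|$ and $|\eps|\le4/\sqrt{\ln\|x\|}$. As $P_{\hat x}\zeta\perp\hat x$, we obtain $\|\xi\|\ge\gamma/2\ge\|x\|/2$ for large $\|x\|$. Thus $\partial F(\infty;u)=\emptyset$ for all $u$.

Finally, let $x_k\xrightarrow{u}\infty$, $\xi_k\in\rs F(x_k)$, $r_k\downarrow0$ and $r_k\xi_k\to\xi$. Let $\zeta_k,\gamma_k,\eps_k$ correspond to $\xi_k$ as above. For large $k$ we have $r_k\gamma_k\le2\|r_k\xi_k\|$, so $r_k\gamma_k\eps_k\to0$. It follows that $r_k\gamma_k(P_{\hat x_k}\zeta_k-\hat x_k)\to\xi$. These vectors lie in $C(\hat x_k)$ by \eqref{inC}, and hence $\xi\in C(u)$.
\end{proof}

\section{Applications}\label{sec4}

We now turn to the problem
\begin{equation}\label{P}
\min_{x\in\Omega}f(x),\tag{P}
\end{equation}
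where $f\colon\R^n\to\overline\R$ is l.s.c., $\Omega$ is closed and $\Omega\cap\dom f\ne\emptyset$. Its optimal value is $f_*$ and its solution set is $\Sol$. Throughout this section, $F:=f+\delta_\Omega$.

We say that \eqref{P} {\em has the estimate} $(D,C)$ if $(D,C)$ is a closed pair and $F\in\F(D,C)$. By Proposition \ref{p-pair}, the problem always has the estimate $(D_F,C_F)$. It has the estimate \eqref{sumpair} when \eqref{cq} holds for all $u\in\Omega^\infty\cap\Sp$, as is assumed in \cite[Theorem 4.2]{KTN}; in the other directions \eqref{cq} is vacuous. All problems constructed below to prove optimality have $\Omega=\R^n$, so they satisfy \eqref{cq}.

\subsection{Escape Directions of Minimizing Sequences}

Our first theorem identifies the directions in which a given estimate allows a minimizing sequence to escape.

\begin{theorem}\label{escape}
Let $(D,C)$ be a closed pair. Consider all problems \eqref{P} that have this estimate and satisfy $f_*>-\infty$. Each of them satisfies $F^\infty\ge H_{D,0}$, and equality holds for one of them. Moreover, for $u\in\Sp$ the following are equivalent:
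\begin{enumerate}[\rm(i)]
\item Some $D$-chain above $0$ is positive at $u$.
\item Each of these problems satisfies $F^\infty(u)>0$.
\item None of these problems has a sequence $x_k\in\Omega$ with $x_k\xrightarrow{u}\infty$ and $f(x_k)\to f_*$.
\end{enumerate}
They hold in particular when $0\notin D(u)$.
\end{theorem}

\begin{proof}
Write $H:=H_{D,0}$. If $f_*>-\infty$, then $F^\infty\ge0$. By Propositions \ref{p-blow} and \ref{p-chain}, $F^\infty$ is $D$-admissible and $F^\infty\ge H$. The same propositions give $H\in\F(D,C)$. Hence the problem with $\Omega=\R^n$ and objective
\begin{equation}\label{f0}
f_0(x):=H(x)+\frac1{1+\|x\|^2}
\end{equation}
has the estimate $(D,C)$. It satisfies $f_0>0$ and $f_0^\infty=H$.

Assertion (i) says that $H(u)>0$, so it implies (ii). A sequence as in (iii) gives $F^\infty(u)\le\lim F(x_k)/\|x_k\|=0$, so (ii) implies (iii). If (i) fails, then $H(u)=0$ and $f_0(ku)\to0=\inf f_0$, so (iii) fails. The last statement is Example \ref{e-one}(b).
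\end{proof}

Taking $D=D_F$ and using Lemma \ref{l-sum}, we recover \cite[Theorem 4.1]{KTN}. Question (Q) of that paper asks whether \eqref{cq} and the failure of \eqref{fermat} at a single direction $u$ force $f$ to attain its minimum on $\Omega\cap V_\delta(u)$ for some $\delta>0$, where
\[
V_\delta(u):=\big\{x\in\R^n\mid\big\|x-\|x\|u\big\|\le\delta\|x\|\big\}.
\]
The answer is affirmative in every direction in which $\Omega\cap\dom f$ is unbounded.

\begin{corollary}\label{c-Q}
Let $f_*>-\infty$ and $u\in(\Omega\cap\dom f)^\infty\cap\Sp$. Suppose that \eqref{cq} holds and \eqref{fermat} fails at $u$. Then there are $c,R,\delta_0>0$ such that
\[
f(x)\ge c\|x\|\qquad\forall x\in\big(\Omega\cap V_{\delta_0}(u)\big)\setminus\B_R.
\]
For each $\delta\in(0,\delta_0]$, the set of minimizers of $f$ over $\Omega\cap V_\delta(u)$ is nonempty and compact.
\end{corollary}

\begin{proof}
Lemma \ref{l-sum} gives $0\notin D_F(u)$. By Theorem \ref{escape}, $F^\infty(u)>0$, which yields the displayed inequality. The function $F+\delta_{V_\delta(u)}$ is therefore l.s.c. and coercive, and it is proper by the choice of $u$.
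\end{proof}

\begin{remark}
The function $f(x)=x_1^2+e^{x_2}$ on $\Omega=\R^2$, with $u=(1,0)$, is offered in \cite{KTN} as a counterexample to (Q). For $0<\delta<\sqrt2$, however, one has $x_1\ge(1-\delta^2/2)\|x\|$ on $V_\delta(u)$. Thus $f$ is coercive on this cone and attains its minimum there.
\end{remark}

\subsection{Existence, Coercivity and Weak Sharp Minima at Infinity}

\begin{definition}
A {\em certificate} for a closed pair $(D,C)$ consists of a barrier for $C$, a floor $a$ of this barrier, and a positive $D$-chain above $a$.
\end{definition}

We can now state the main result. Boundedness from below is not among its hypotheses.

\begin{theorem}\label{main}
Let $(D,C)$ be a closed pair and put $c_*:=\min_\Sp H_{D,0}\in[0,+\infty]$. The following are equivalent:
\begin{enumerate}[\rm(a)]
\item $(D,C)$ has a certificate.
\item For every problem \eqref{P} with the estimate $(D,C)$, the set $\Sol$ is nonempty and compact, $f$ is coercive on $\Omega$, and there are $c>0$ and $R>0$ such that
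\begin{equation}\label{wsm}
f(x)-f_*\ge c\,\dist(x,\Sol)\qquad\forall x\in\Omega\setminus\B_R.
\end{equation}
\item Every problem \eqref{P} with the estimate $(D,C)$ has a solution.
\item Every problem \eqref{P} with the estimate $(D,C)$ satisfies $f_*>-\infty$.
\end{enumerate}
In this case $c_*>0$. Every $c\in(0,c_*)$ can be used in \eqref{wsm}, with $R$ depending on $c$ and on the problem, and no $c>c_*$ can be used for all these problems.

If {\rm(b)} and {\rm(c)} are restricted to problems with $f_*>-\infty$, then each of them is equivalent to the existence of a positive $D$-chain above $0$, and the statement about $c_*$ remains true.
\end{theorem}

\begin{proof}
Write $H:=H_{D,0}$. We begin with the problems satisfying $f_*>-\infty$.

Suppose that there is a positive $D$-chain above $0$. Then $c_*>0$, and Theorem \ref{escape} and \eqref{minrate} give
\[
\liminf_{\|x\|\to\infty}F(x)/\|x\|\ge c_*.
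\]
So the proper l.s.c. function $F$ is coercive, and $\Sol$ is nonempty and compact. Consequently $\dist(x,\Sol)/\|x\|\to1$ as $\|x\|\to\infty$, and \eqref{wsm} follows for each $c\in(0,c_*)$. For $f=H$ and $\Omega=\R^n$ we have $f_*=0$ and $\Sol=\{0\}$. For this problem \eqref{wsm} fails with any $c>c_*$ along the ray through a minimizer of $H$ on $\Sp$.

Clearly (b) implies (c). If there is no positive $D$-chain above $0$, then $H$ vanishes somewhere on $\Sp$ by Proposition \ref{p-chain}(i). The positive function \eqref{f0} then has infimum $0$, so (c) fails. This proves the last paragraph of the theorem.

We now consider all problems with the estimate $(D,C)$. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are obvious.

(a)$\Rightarrow$(b). Let $a$ be the floor in the certificate. Proposition \ref{p-barrier} gives $F^\infty\ge a$ on $\Sp$. By Propositions \ref{p-blow} and \ref{p-chain}(ii), $F^\infty\ge H_{D,a}>0$ on $\Sp$. Hence $F$ is coercive and $f_*>-\infty$. Since $a<0$, the chain in the certificate is also a positive chain above $0$. The first part of the proof now gives (b) and the statement about $c_*$.

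(d)$\Rightarrow$(a). By Proposition \ref{p-nobarrier}, $C$ has a barrier. Let $a$ be any floor of it. By Propositions \ref{p-blow} and \ref{p-chain}(ii), $H_{D,a}$ belongs to $\F(D,C)$, and hence so does
\[
x\mapsto H_{D,a}(x)-\ln(1+\|x\|^2).
\]
By (d), this function is bounded from below, which forces $H_{D,a}>0$ on $\Sp$. Proposition \ref{p-chain}(i) provides a positive $D$-chain above $a$.
\end{proof}

\begin{remark}
By Example \ref{e-one}(a), \cite[Theorem 4.2]{KTN} is the case of Theorem \ref{main} in which $f_*>-\infty$, the estimate is \eqref{sumpair}, and the chain is a single constant.

Condition (a) is the weakest possible in the following sense. Consider any condition on the pair \eqref{sumpair} that guarantees solvability under \eqref{cq} and is inherited by smaller closed pairs. If a closed pair $(D,C)$ satisfies it, then so does the pair of the unconstrained problem associated with each member of $\F(D,C)$. Thus (c) holds, and a certificate exists. In the same way, a positive chain above $0$ is the weakest such condition for problems known to be bounded from below.
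\end{remark}

Constant certificates already give an explicit criterion that does not assume $f_*>-\infty$. For semi-algebraic data it is exact for each individual problem. The curve selection argument showing this is of the kind used in \cite{LLP,Pham}.

\begin{corollary}\label{c-radial}
Suppose that \eqref{P} has the estimate $(D,C)$ and that
\begin{equation}\label{radial}
-u\notin C(u),\qquad\lambda u\notin D(u)\qquad\forall u\in\Sp,\ \lambda\le0.
\end{equation}
Then $\lambda_*:=\inf\{\lambda\mid\lambda u\in D(u)\text{ for some }u\in\Sp\}$ is positive, and the conclusions in Theorem \ref{main}{\rm(b)} hold with every $c\in(0,\lambda_*)$. Conversely, if $f$ and $\Omega$ are semi-algebraic and these conclusions hold for \eqref{P}, then $(D_F,C_F)$ satisfies \eqref{radial}.
\end{corollary}

\begin{proof}
The closedness of the graph of $D$ gives $\lambda_*>0$. The single function $\varphi_1\equiv0$ is a barrier with floor $-1$, and each constant in $(0,\lambda_*)$ is a positive chain above $-1$. So Theorem \ref{main} applies, with $c_*\ge\lambda_*$.

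For the converse, the conclusions imply $\liminf_{\|x\|\to\infty}F(x)/\|x\|>0$. Suppose that \eqref{radial} fails at $u$. Then there are $\alpha,\beta\ge0$, not both zero, such that $(0,u,-\alpha u,\beta)$ lies in the closure of the semi-algebraic set
\[
\big\{(1/\|x\|,\hat x,r\xi,r)\mid x\ne0,\ r>0,\ \xi\in\rs F(x)\big\}.
\]
Apply the curve selection lemma \cite{BCR} and parametrize the curve by $t=\|x\|$. This gives semi-algebraic functions $x(t)$, $\xi(t)\in\rs F(x(t))$ and $r(t)>0$ with
\[
x(t)/t\to u,\qquad r(t)\xi(t)\to-\alpha u,\qquad r(t)\to\beta\qquad\text{as }t\to+\infty.
\]
For large $t$, the coordinates of $x$ and the function $g:=F\circ x$ are $C^1$ with monotone derivatives. By l'H\^opital's rule, $x'(t)\to u$ and $\lim g'(t)=\lim g(t)/t>0$. The definition of a regular subgradient gives $g'(t)=\langle\xi(t),x'(t)\rangle$, so $r(t)g'(t)\to-\alpha$. As $r(t)g'(t)>0$ for large $t$, we must have $\alpha=0$. Then $\beta>0$ and $g'(t)\to0$, a contradiction.
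\end{proof}

The next corollary gives explicit conditions under which the directions satisfying the Fermat rule can be ignored. Put
\[
Z:=\{u\in\Sp\mid0\in D(u)\},\qquad T(u):=\{\xi\mid\exists\,u_k\to u,\ t_k\to+\infty,\ \xi_k\in D(u_k)\text{ with }t_k\xi_k\to\xi\}.
\]
The hypothesis of \cite[Theorem 4.2]{KTN} is $Z=\emptyset$. As in Bony's propagation of maxima \cite{Bony}, the proof examines the normals to a set of extremal points.

\begin{corollary}\label{c-remove}
Suppose that \eqref{P} has the estimate $(D,C)$ and that $f_*>-\infty$. The conclusions in Theorem \ref{main}{\rm(b)} hold in each of the following cases:
\begin{enumerate}[\rm(i)]
\item $Z$ is totally disconnected, and $u^\perp\not\subset T(u)$ for all $u\in Z$.
\item $n\ge2$, $Z\ne\Sp$, and $T(u)\cap u^\perp\subset\{0\}$ for all $u\in Z$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $H:=H_{D,0}$, $K:=\{x\mid H(x)=0\}$ and $K_1:=K\cap\Sp$. The set $K_1$ is compact, and $K_1\subset Z$ by Example \ref{e-one}(b). By Proposition \ref{p-chain}(i) and Theorem \ref{main}, it suffices to show that $K_1=\emptyset$.

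Apply Lemma \ref{l-stab} to $G_t:=tH$, for which $G=\delta_K$. Since $H$ is admissible, we get $\rs\delta_K(u)\subset T(u)$ for $u\in K_1$. The gradient of $x\mapsto\langle p,\hat x\rangle$ at $u$ is $P_up$. Therefore
\begin{equation}\label{bony}
P_up\in T(u)\quad\text{whenever $u$ is a local maximizer of $\langle p,\cdot\rangle$ on }K_1.
\end{equation}
Suppose that $K_1\ne\emptyset$.

In case (i), take $u_0\in K_1$ and $p\in u_0^\perp\setminus T(u_0)$. The graph of $T$ is closed, so $P_up\notin T(u)$ for all $u$ in a neighborhood $U$ of $u_0$. Being compact and totally disconnected, $K_1$ has a relatively open and closed subset $W$ with $u_0\in W\subset U$. A maximizer of $\langle p,\cdot\rangle$ on $W$ violates \eqref{bony}.

In case (ii), take $p\in\Sp\setminus Z$ and a maximizer $u$ of $\langle p,\cdot\rangle$ on $K_1$. By \eqref{bony}, $P_up=0$. As $u\ne p$, we get $u=-p$, and hence $K_1=\{-p\}$. This cannot hold for every $p\in\Sp\setminus Z$, because this nonempty open subset of $\Sp$ has more than one point.
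\end{proof}

In the following example a certificate exists, while the criteria of \cite[Theorem 4.2]{KTN} and \cite[Theorem 6.4]{KNP} and condition \eqref{radial} all fail.

\begin{example}
Let $n\ge2$, $\Omega=\R^n$ and $e_1:=(1,0,\dots,0)$. Take $b\in C^1(\Sp)$ that vanishes on two arbitrarily small closed caps about $\pm e_1$ and nowhere else. Put
\[
f(x):=\|x\|+b(\hat x)\sin(\|x\|^2),\qquad f(0):=0.
\]
Then $\nabla f(x)=\big(1+2\|x\|\,b(\hat x)\cos(\|x\|^2)\big)\hat x+O(1/\|x\|)$. For $(D,C):=(D_f,C_f)$, both $D(u)$ and $C(u)$ are therefore contained in $\R u$, and
\[
D(u)=C(u)=\R u\ \text{ if }b(u)\ne0,\qquad D(u)=\{u\},\ C(u)=\{0\}\ \text{ if }u=\pm e_1.
\]
In particular, \eqref{fermat} holds in every direction outside the two caps.

Observe that $P_ue_1=0$ only for $u=\pm e_1$. Hence $\varphi_1(u):=u_1$ is a barrier, and one can take $M=1$. For the same reason, $\ell_1(u):=\eps u_1+1-2\eps$ with $0<\eps<1/3$ is a positive chain above the corresponding floor, because $\ell_1(\pm e_1)<1$. Since $\ell_1\ge1-3\eps$ on $\Sp$, we get $c_*\ge1$. By Theorem \ref{main}, {\em every} problem with this estimate is coercive and satisfies \eqref{wsm} for all $c\in(0,1)$. The function $f$ shows that $c_*=1$.
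\end{example}

The last example shows that the weakest condition cannot be reduced to a pointwise test such as the failure of \eqref{fermat}, or to chains of bounded length.

\begin{example}\label{e-length}
Let $n=2$, $\beta\in(-1,1)$ and $\gamma>0$. Put $\sigma(u):=\gamma$ if $u_1<\beta$ and $\sigma(u):=0$ otherwise. The mappings
\[
D(u):=\{\xi\mid\|P_u\xi\|\le1,\ \langle\xi,u\rangle\ge\sigma(u)\},\qquad C(u):=\R_+u
\]
form a closed pair, and $\varphi_1\equiv0$ is a barrier.

Let $h$ be $D$-admissible, and put $w(\theta):=h(u(\theta))$, where $u(\theta):=(\cos\theta,\sin\theta)$. In polar coordinates,
\[
\rs h(u(\theta))=\{w(\theta)u(\theta)+\eta\,u'(\theta)\mid\eta\in\rs w(\theta)\}.
\]
So all regular subgradients of $w$ lie in $[-1,1]$. An l.s.c. function on $\R$ with this property is either identically $+\infty$ or $1$-Lipschitz \cite[Chapter 1, Theorem 7.3]{CLSW}. In the latter case $w\ge\sigma\circ u$ at the points of differentiability of $w$, which are dense. It follows that
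\[
w(\theta)\ge\big[\gamma-[\arccos\beta-|\theta|]_+\big]_+\qquad\forall\theta\in[-\pi,\pi].
\]
The right-hand side itself defines an admissible function, so it equals $H_{D,a}(u(\theta))$ for every $a\le0$. Thus a certificate exists if and only if $\gamma>\arccos\beta$, and the same is true of a positive chain above $0$.

The set $\{(\beta,\gamma)\mid\gamma>\arccos\beta\}$ is not semi-algebraic, whereas the graphs of $D$ and $C$ depend semi-algebraically on $(\beta,\gamma)$. By the Tarski--Seidenberg theorem \cite{BCR}, the conditions of Theorem \ref{main} are therefore not equivalent to any single formula built from polynomial inequalities, the relations $\xi\in D(u)$ and $\xi\in C(u)$, logical connectives, and quantifiers over real variables. For each fixed $m$, the existence of a positive chain above $0$ of length at most $m$ is such a formula. Hence no bound on the length of chains is possible, even in the plane.
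\end{example}

\section{Conclusions}\label{sec5}

We have characterized the estimates of directional subdifferentials at infinity that guarantee solvability, both with and without prior knowledge of boundedness from below. Any such estimate also guarantees coercivity and a weak sharp minimum at infinity, and it has a finite certificate. For problems bounded from below, chains give the best growth rate in each direction and the exact set of possible escape directions. Optimality is understood here with respect to outer estimates and within the class of l.s.c. functions used in \cite{KTN}.

Two questions are left open.

1. The functions constructed in Proposition \ref{p-nobarrier} and Theorem \ref{main} may be nonsmooth and may take the value $+\infty$. Which estimates guarantee solvability when only $C^1$ objectives on $\R^n$ are allowed?

2. An error bound at infinity can hold although the solution set of the inequality is unbounded. What is the weakest condition on $(D,C)$ for the conclusion of \cite[Theorem 4.3]{KTN}?

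\end{document}
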